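\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Reducing Cache Misses on Starry Grids\\ by Rounding and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A grid in $\mathbb R^d$ is starry if its edges are at most a constant
times longer than the smallest distance between its vertices. Frumkin and
Van der Wijngaart showed that, for fixed $d$ and a suitable storage order,
a first-order operator on a starry grid with $n$ vertices can be evaluated
with $O(nS^{-1/d})$ replacement loads in a direct-mapped cache of $S$
words. We give a short proof of this theorem that uses no separators and
no recursion: the vertices are rounded to integer points and sorted once.
For $d\ge2$ the proof gives the smaller bound $O(nS^{-1/(d-1)})$, which
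has the order of the known lower bound for structured grids. Then we give
direct proofs of the two geometric results behind the original argument,
the covering theorem and the Hyperplane Cut Theorem.

\section{Introduction}

The main result of \cite{FV02} on multidimensional unstructured grids is
the bound $O(nS^{-1/d})$ on replacement loads for starry grids
(Section~5.2 of that paper). Its proof has three stages. A balanced
hyperplane cut is found by intersecting $3d$ slabs whose normals come from
a Vandermonde matrix. The cut is applied recursively, and a weight
estimate on the recursion tree yields a covering by sets that fit in the
cache. The operator is then evaluated one set at a time. Later separator
proofs, such as \cite{HP}, can shorten the first stage, but they leave the
other two in place.

We dispense with separators and recursion by dropping the requirement that
a set of the covering fit in the cache. It suffices that most neighbors be
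stored less than $S/2$ addresses apart. To arrange this we divide space
into parallel pencils and list the vertices along each pencil in turn.
Only a cross section of a pencil has to fit in the cache, so its width can
be of order $S^{1/(d-1)}$ instead of $S^{1/d}$. This accounts for the
better bound. Pencil sweeps are known for structured grids
\cite{FV00,RT,HJ}, and we place the pencil walls by the shifting technique
of \cite{HM,Baker}. Our contribution is to show that these two devices
suffice for all starry grids, even in a direct-mapped cache.

Sections \ref{sec:model} and \ref{sec:main} contain the entire proof.
Section \ref{sec:geom}, which that proof does not use, recovers the
covering theorem and the Hyperplane Cut Theorem at full strength. The
results of \cite{FV02} on lattice tilings, planar grids and FFT graphs are
separate from these and are not treated here.

\section{Cache Model and Grid Geometry}\label{sec:model}

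\textit{Local operators.} Let $G=(V,E)$ be a graph, called a grid, and let
$n=|V|$. An operator $K$ of order $r\ge1$ takes an array $u$ on $V$ to a
separate array $q=Ku$, where $q(x)$ depends only on the values $u(y)$ with
$y$ at graph distance at most $r$ from $x$. To evaluate $q(x)$ we request
each of the needed values once. As in \cite{FV02}, we choose both the
storage order of $u$ and the order of evaluation, and we count loads
of~$u$.

\textit{Loads.} We use the setting of the upper bounds in \cite{FV02}, a
direct-mapped cache of $S$ words. The word at address $j$ can occupy only
location $j\bmod S$. The first request for a word is a \emph{cold load}. A
later request for it is a \emph{replacement load} if the preceding request
to its location was for a different word. Misses in set-associative caches
with lines of several words are counted in the Appendix.

\textit{Starry grids.} The grid is a $d$-dimensional \emph{starry} grid if
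$V$ can be placed in $\mathbb R^d$ so that, for some $l>0$, distinct
vertices are at Euclidean distance at least $l$ and all edges have length
at most $c_0l$. We fix such a placement. Constants in $O(\cdot)$ depend
only on $d$, $c_0$ and $r$.

\textit{Rounding.} Rescale so that $l=\sqrt d$, and put
$b=\lceil rc_0\sqrt d\,\rceil$. Then for $x,y\in V$
\begin{equation}\label{eq:starry}
\begin{aligned}
\|x-y\|_\infty&\ge1 &&\text{if } x\ne y,\\
\|x-y\|_\infty&\le b &&\text{if $x$ and $y$ are at graph distance at most } r.
\end{aligned}
\end{equation}
Since $1$ and $b$ are integers, both inequalities remain true when all
coordinates are rounded down. Hence, except in Section \ref{sec:cut}, we
take $V\subset\mathbb Z^d$. In particular, at most $D=(2b+1)^d$ vertices
lie within graph distance $r$ of any vertex, and the evaluation of $q$
makes at most $Dn$ requests.

\section{An Upper Bound on Replacement Loads}\label{sec:main}

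\subsection{Sweeps}

Given an ordering $p_0,\dots,p_{n-1}$ of $V$, a \emph{sweep} stores
$u(p_j)$ at address $j$ and evaluates $q(p_i)$ at step $i$. A request for
address $j$ made at step $i$ is \emph{short} if $|i-j|<S/2$, and
\emph{long} otherwise.

\begin{lemma}\label{lm:sweep}
A sweep with $N$ long requests incurs at most $2N$ replacement loads in a
direct-mapped cache of $S$ words.
\end{lemma}

\begin{proof}
At most $N$ loads are long requests. The loads that are the first short
request for their word number at most one per requested word, so they are
no more numerous than the cold loads.

Consider any other load, say of address $j$. The preceding request to its
location was for an address $j'\ne j$, so $|j-j'|\ge S$. That request came
between two short requests for $j$, hence at a step $i$ with $|i-j|<S/2$.
Therefore $|i-j'|>S/2$, and it was long. Different loads have different
preceding requests, so there are at most $N$ loads of this kind. In total,
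the loads exceed the cold loads by at most $2N$.
\end{proof}

\subsection{Pencil Ordering}

It remains to order the vertices so that few requests are long.

\begin{theorem}\label{th:main}
Let $K$ be an operator of fixed order on a $d$-dimensional starry grid
with $n$ vertices, and let the cache be direct-mapped with $S$ words. Some
sweep evaluates $K$ with $O(nS^{-1/d})$ replacement loads. If $d\ge2$,
this number is in fact $O(nS^{-1/(d-1)})$.
\end{theorem}

\begin{proof}
We may assume $S\ge2(b+1)$, since otherwise the trivial bound $Dn$
suffices. If $d=1$, the left-to-right order then has no long requests. Let
$d\ge2$, put
\[
m=\Bigl\lfloor\Bigl(\frac{S}{2(b+1)}\Bigr)^{1/(d-1)}\Bigr\rfloor\ge1,
\]
and choose $t\in\{0,\dots,m-1\}$ uniformly at random. Sort the vertices
$x=(x_1,\dots,x_d)$ lexicographically by the key
\[
\Bigl(\Bigl\lfloor\frac{x_1+t}{m}\Bigr\rfloor,\dots,
\Bigl\lfloor\frac{x_{d-1}+t}{m}\Bigr\rfloor,\;x_d\Bigr),
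\]
breaking ties arbitrarily. Vertices that share the first $d-1$ entries of
the key form a \emph{pencil}.

Suppose that $q(x)$ requests $u(y)$, so that $\|x-y\|_\infty\le b$. If $x$
and $y$ are in the same pencil, then they and all vertices sorted between
them lie in a box of $m^{d-1}(b+1)\le S/2$ integer points. The request is
therefore short. On the other hand, two consecutive integers are separated
by the map $s\mapsto\lfloor(s+t)/m\rfloor$ for exactly one value of $t$,
so for each coordinate $k$
\begin{equation}\label{eq:shift}
\Pr\Bigl(\Bigl\lfloor\frac{x_k+t}{m}\Bigr\rfloor\ne
\Bigl\lfloor\frac{y_k+t}{m}\Bigr\rfloor\Bigr)\le\frac bm .
\end{equation}
Thus each of the at most $Dn$ requests is long with probability at most
$(d-1)b/m$. By Lemma \ref{lm:sweep}, for some $t$ the number of
replacement loads is at most
\[
2(d-1)bD\,\frac nm=O(nS^{-1/(d-1)}).\qedhere
\]
\end{proof}

For $d\ge2$, every pointwise evaluation of the star stencil on a
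structured grid whose sides are long enough in terms of $S$ needs
$\Omega(nS^{-1/(d-1)})$ replacement loads, see \cite[Section~3]{FV00} and
also \cite{HJ}. Structured grids are starry, so the exponent $1/(d-1)$ is
optimal for pointwise evaluation. Theorem \ref{th:main} also corrects the
remark in \cite[Section~5.2]{FV02} that $O(nS^{-1/d})$ replacement loads
is the best possible order.

\section{Coverings and Cuts}\label{sec:geom}

In this section $r=1$, so $D$ bounds the vertex degree and $|E|\le Dn$.
The two theorems below are proved independently of each other.

\subsection{Covering by Cubes}

Applying the shift to all $d$ coordinates gives the covering theorem.

\begin{theorem}\label{th:cover}
For every $S\ge1$, the $n$ vertices of a $d$-dimensional starry grid can
be partitioned into sets of size at most $S$ so that $O(nS^{-1/d})$ edges
join different sets. Consequently, the sets have $O(nS^{-1/d})$ boundary
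vertices in total.
\end{theorem}

\begin{proof}
Take $m=\lfloor S^{1/d}\rfloor$ and $t$ uniform in $\{0,\dots,m-1\}$.
Group the vertices by the $d$ numbers $\lfloor(x_k+t)/m\rfloor$. Each
group has at most $m^d\le S$ members. By \eqref{eq:shift}, the expected
number of edges between groups is at most $db|E|/m=O(nS^{-1/d})$.
\end{proof}

\subsection{Hyperplane Cuts}\label{sec:cut}

Here we keep the unrounded positions, which also satisfy
\eqref{eq:starry}, so the hyperplane cuts the grid as originally placed.
We project onto a random direction and cut next to the least crowded
vertex of the middle third.

\begin{theorem}[Hyperplane Cut Theorem]\label{th:cut}
For a $d$-dimensional starry grid with $n\ge2$ vertices, some hyperplane
avoids all vertices, has at least $n/3$ of them on each side, and crosses
$O(n^{1-1/d})$ edges.
\end{theorem}

\begin{proof}
If $d=1$, cut just after the $\lfloor n/2\rfloor$th vertex. All ends of
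crossed edges lie within distance $b$ of that vertex, so there are $O(1)$
such edges.

Let $d\ge2$, put $h=db$, and choose $v$ uniformly in $[-1,1]^d$. For
$x\in V$ let
\[
M(x)=\bigl|\{y\in V:\ |v\cdot(y-x)|\le h\}\bigr|.
\]
For $z\ne0$ we have $\Pr(|v\cdot z|\le h)\le h/\|z\|_\infty$. Indeed, if
$|z_j|=\|z\|_\infty$ and the other coordinates of $v$ are fixed, this
event confines $v_j$ to an interval of length $2h/|z_j|$.

List the vertices other than $x$ by increasing max-norm distance from $x$,
and let $\rho\ge1$ be the distance of the $k$th. The open unit cubes
centered at the first $k$ are disjoint and lie in a cube of side
$2\rho+1\le3\rho$, so $\rho\ge k^{1/d}/3$. Hence
\[
\mathbb E\,M(x)\le1+3h\sum_{k=1}^{n-1}k^{-1/d}\le7h\,n^{1-1/d}.
\]
The projections $v\cdot x$ are almost surely distinct, so we can fix a $v$
for which they are distinct and $\sum_xM(x)\le7h\,n^{2-1/d}$.

Number the vertices $p_1,\dots,p_n$ by increasing projection. There are
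$n-2\lceil n/3\rceil+1\ge n/6$ indices $i$ with $n/3\le i\le2n/3$, so one
of them has $M(p_i)\le42h\,n^{1-1/d}$. Take a hyperplane normal to $v$
strictly between $p_i$ and $p_{i+1}$. Each side contains at least $n/3$
vertices. A crossed edge projects onto an interval of length at most $h$
that contains $v\cdot p_i$, so both its ends are counted by $M(p_i)$. Thus
at most $D\,M(p_i)=O(n^{1-1/d})$ edges are crossed.
\end{proof}

\section{Related Work and Conclusions}

The bound $O(nS^{-1/d})$ and the statements of Theorems \ref{th:cover} and
\ref{th:cut} come from \cite{FV02}. Separators for closely related
geometric graphs were studied earlier, for example in \cite{MV}. Bender,
Kuszmaul, Teng and Wang \cite{BKTW} used recursive geometric separators to
lay out well-shaped meshes. Their meshes may have edges of very different
lengths, and their layout does not depend on $S$. We make neither claim
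for the pencil ordering.

The closest precedent for Section \ref{sec:main} is \cite{FV00}, where
structured grids are swept along pencils and the exponent $1/(d-1)$ is
reached for caches of sufficient associativity. Tiling all dimensions but
one also appears in \cite{RT} and in the band algorithms of \cite{HJ}.
Averaging over shifts is due to Baker \cite{Baker} and to Hochbaum and
Maass \cite{HM}. It was applied in \cite{Hunt} to graphs with short edges
and well-separated vertices. Our proof of Theorem \ref{th:cover} is a
routine use of this technique.

Hyperplanes meeting few of $n$ disjoint unit balls have been studied since
the planar work of \cite{AKP}. Hoffmann, Kusters and Miltzow \cite{HKM}
meet $O(n^{1-1/d})$ balls with any fixed balance below $1/2$, in
deterministic linear time. Like \cite{FV02}, they estimate intersections
of slabs with specially chosen normals. Carmi et al.\ \cite{Carmi} give a
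short planar proof using a random line through a centerpoint, and our
estimate of $\mathbb E\,M(x)$ is a $d$-dimensional form of their Lemma~1.
A centerpoint, however, guarantees only the balance $1/(d+1)$. Summing the
estimate over all vertices removes the need for the centerpoint theorem
and gives $1/3$ in every dimension. Counting close pairs in a random
projection in this way is a discrete form of Kaufman's energy argument
\cite{Kaufman}.

In summary, one sort of the rounded vertices gives a cache-efficient
evaluation order for a local operator on a starry grid. For $d\ge2$ its
number of replacement loads is at most of the order that is unavoidable
for pointwise evaluation on large structured grids.

\section*{Appendix: Cache Lines and Associativity}

Let the cache have $S$ words, with $w$ words per line and $a$ lines per
set, and let each set evict its least recently used line. Identify a
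memory line with its first address. Two lines share a set exactly when
they are congruent modulo $S/a$.

\begin{proposition}
Let $d\ge2$ and $S\ge16w$. In this cache an operator of fixed order on a
$d$-dimensional starry grid with $n$ vertices can be evaluated with at
most $\lceil n/w\rceil+O(nS^{-1/(d-1)})$ misses on $u$. The constant does
not depend on $a$ or $w$.
\end{proposition}

\begin{proof}
Now call a request short if $|i-j|<S/16$. The construction in Theorem
\ref{th:main}, with $16(b+1)$ in place of $2(b+1)$, gives a sweep with
$N=O(nS^{-1/(d-1)})$ long requests. The long requests and the first short
request to each line account for at most $N+\lceil n/w\rceil$ misses. Any
other miss ends a \emph{gap}, that is, the period between two consecutive
short requests to the same line.

Call line $A$ \emph{active} at step $i$ if $|i-A|<S/8$. Since $w\le S/16$,
a line is active whenever it receives a short request, and hence
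throughout its gaps. If a gap of $A$ ends in a miss, at least $a$ other
lines of its set were requested during the gap. Those that received a
short request there were active together with $A$, so they lie within
$S/4$ of $A$ and number at most $a/2$. The gap therefore contains at least
$a/2$ long requests to this set. At most $\lceil a/4\rceil\le a$ lines of
a set are active at any step, so each long request is counted for at most
$a$ gaps. Hence at most $2N$ gaps end in a miss.
\end{proof}

\end{document}
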